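\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{paralist}
\usepackage{indentfirst}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Random tree search and mixed volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One vertex of a finite tree is fixed as the target. Vertices are guessed at random from those that could still be the target, and each wrong guess reveals the branch containing it. The number $X$ of guesses is the vertex version of the cutting number of Meir and Moon. We show that $\Pr(X > k)$ is a normalized mixed volume of two polytopes. Hence it is log-concave in $k$, for every tree and every fixed target. The result extends to all finite posets and to a class of convex programs with exponential upper bounds.

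Conversely, every positive, continuous, log-concave tail function is a scaling limit for the number of guesses that remain after a suitable time. The distribution of $X$ can have arbitrarily many modes, whether the target is fixed or uniformly random; this answers a question of Boppana and Lewis. We also prove their conjecture that, for a fixed target, $X$ is odd with probability at least $1/2$.
\end{abstract}

\section{Introduction}

We study the following random search on a finite tree~$T$. One vertex~$r$ is the target. At each step, a vertex~$v$ is guessed uniformly at random from those still in play. If $v = r$, then the search stops. Otherwise, only the component of $T \smallsetminus v$ containing~$r$ stays in play. The \emph{stopping time}~$X$ is the total number of guesses.

Boppana and Lewis~\cite{BL} arrived at this process, with a uniformly random target, from a game in which two players guess in turn. They asked whether the distribution of~$X$ is always unimodal. They also tentatively conjectured that, for every fixed target, $X$ is odd with probability at least~$1/2$. With a fixed target, the process is the vertex version of the random cutting of Meir and Moon~\cite{MM}. Its moments and limit laws are known for many families of trees; see \cite{ABH, Janson}. The answers vary widely: $X$ is uniform for a star with the target at its center, asymptotically normal for a path, and asymptotically Rayleigh for a random labeled tree. What do these distributions have in common?

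Our main result is that, for every tree and every fixed target,
\begin{equation} \label{eq:main}
  \Pr(X > k)^2 \ge \Pr(X > k - 1) \Pr(X > k + 1) \qquad \textrm{for every integer } k.
\end{equation}
In other words, the chance that the next guess is right, given that all guesses so far were wrong, never decreases. We prove this by showing that $\Pr(X > k)$ is exactly a normalized mixed volume of a simplex and a polytope built from the tree. The formula holds on every finite poset. The inequality also survives unequal guessing weights and elements that must be hit several times (Theorem~\ref{thm:posets}).

These are cases of a theorem on optimization. Take a closed convex subset of the nonnegative orthant that contains the origin, and maximize the sum of the coordinates over it, subject to independent standard exponential upper bounds on the coordinates. Then the number of bounds attained, with ties broken lexicographically, satisfies~\eqref{eq:main} (Theorem~\ref{thm:main}). We deduce~\eqref{eq:main} for the number of edges on shortest paths in a graph with independent exponential lengths, for the number of Pareto-minimal points of a Poisson process in a cube, and for the number of facets of the typical cell of a stationary Poisson hyperplane tessellation.

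Both results have converses. Every bounded positive integer random variable satisfying~\eqref{eq:main} arises from a convex program (Theorem~\ref{thm:converse}). Trees alone produce every positive, continuous, log-concave tail function, as a scaling limit conditional on the search lasting long enough (Theorem~\ref{thm:shapes}). In particular, $X$ can have arbitrarily many modes, and we show the same for a uniformly random target. Finally, we prove the parity conjecture for every finite poset with a least element, and find all cases of equality (Theorem~\ref{thm:parity}). This also settles a conjecture of Devlin and Trifonova~\cite{DT} on random Chomp.

Our proof combines two known ideas. Stanley~\cite{Stanley81} obtained log-concavity for posets from the Alexandrov--Fenchel inequality; see~\cite{CP} for later developments. His inequality concerns the position of an element in a linear extension, whereas ours concerns the number of records in an arbitrary ordering. The second idea is that a size functional has a gamma distribution once we condition on the number of active constraints. In stochastic geometry this is the complementary theorem of Miles~\cite{Miles}, extended by M{\o}ller and Zuyev~\cite{MZ}; Dyer, Frieze, and McDiarmid~\cite{DFM} use a similar conditioning for linear programs. The closest results that we know are the log-concavity of conic intrinsic volumes, a Gaussian counterpart that Fu and Wang~\cite{FW} also prove with mixed volumes, and the real-rootedness theorem of Gusakova and Th\"ale~\cite{GT} for random convex chains in a triangle.

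Section~\ref{sec:background} fixes notation and collects some basic facts. Section~\ref{sec:programs} proves the theorem on convex programs, and Section~\ref{sec:trees} applies it to trees and posets. Section~\ref{sec:parity} treats the parity of the stopping time. Section~\ref{sec:other} gives the further applications, and Section~\ref{sec:questions} lists some open problems.

\section{Background and notation}
\label{sec:background}

We write $\RR_+^n$ for the nonnegative orthant and compare vectors coordinatewise. For $y \in \RR^n$, let $|y| = y_1 + \dots + y_n$, and let $\Delta$ be the simplex $\{y \in \RR_+^n : |y| = 1\}$. The \emph{gamma distribution of shape}~$k$ has density $x^{k - 1} e^{-x} / (k - 1)!$ on $(0, \infty)$. Shape~$1$ gives the \emph{standard exponential} distribution.

An integer-valued random variable~$X$ has \emph{log-concave tails} if it satisfies~\eqref{eq:main}. Equivalently, the \emph{hazard rate} $\Pr(X = k \mid X \ge k)$ is nondecreasing where it is defined. This property is preserved by adding an integer constant and by convergence in distribution. We say that $X$ has \emph{at least $q$ modes} if there are integers $k_1 < \dots < k_{2q - 1}$ such that
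\[
  \Pr(X = k_{2i - 1}) > \Pr(X = k_{2i}) < \Pr(X = k_{2i + 1}) \qquad \textrm{for } 1 \le i < q.
\]

The following bound is of a kind that is standard in reliability theory~\cite{BP}.

\begin{lemma} \label{lemma:tail}
If $X \ge 1$ has log-concave tails and mean~$\mu$, then $\Pr(X > k) \le e^{1 - k/\mu}$ for every integer $k \ge 1$.
\end{lemma}

\begin{proof}
Suppose that $\Pr(X > k) = e^{-b} > 0$. Log-concavity gives $\Pr(X > j) \ge e^{-bj/k}$ for $0 \le j \le k$. Hence $\mu \ge \int_0^k e^{-bs/k} \, ds \ge k/(1 + b)$.
\end{proof}

Let $K \subseteq L$ be nonempty compact convex sets, let $m$ be the dimension of~$L$, and let $\vol$ denote $m$-dimensional volume. By a theorem of Minkowski~\cite[Section~5.1]{Schneider}, there are nonnegative numbers $W_k(K, L)$ such that
\[
  \frac{\vol(xK + uL)}{\vol(L)} = \sum_{k = 0}^m \binom{m}{k} W_k(K, L) \, x^k u^{m - k}
  \qquad \textrm{for all } x, u \ge 0.
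\]
The number $W_k(K, L)$ is the \emph{mixed volume} of $k$ copies of~$K$ and $m - k$ copies of~$L$, divided by $\vol(L)$. We have $W_0(K, L) = 1$, and we set $W_k(K, L) = 0$ for $k > m$.

\begin{theorem}[Alexandrov--Fenchel; see {\cite[Section~7.3]{Schneider}}] \label{thm:AF}
If $k \ge 1$, then
\[
  W_k(K, L)^2 \ge W_{k - 1}(K, L) \, W_{k + 1}(K, L).
\]
\end{theorem}

The next lemma gives two expansions that we will compare.

\begin{lemma} \label{lemma:expansions}
Let $x > 0$.
\begin{enumerate}[(a)]
\item
Let $N$ be a positive integer random variable. Suppose that, given $N = j$, the random variable~$\Phi$ has the gamma distribution of shape~$j$. Then
\[
  \Pr(\Phi \ge x) = e^{-x} \sum_{k \ge 0} \Pr(N > k) \frac{x^k}{k!} \, .
\]
\item
Let $K \subseteq L$ be nonempty compact convex subsets of the hyperplane $|y| = 1$. Let $Y$ be a random point of the cone $\bigcup_{s \ge 0} sL$ with density proportional to $e^{-|y|}$. Then
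\[
  \Pr(Y \in xK + uL \textrm{ for some } u \ge 0) = e^{-x} \sum_{k \ge 0} W_k(K, L) \frac{x^k}{k!} \, .
\]
\end{enumerate}
\end{lemma}

\begin{proof} \
\begin{enumerate}[(a)]
\item
A gamma variable of shape~$j$ is at least~$x$ with probability $e^{-x} \sum_{k < j} x^k / k!$. Now average over~$j$.

\item
Let $m$ be the dimension of~$L$. The sum $|Y|$ has the gamma distribution of shape $m + 1$. Given $|Y| = s$, the point~$Y$ is uniform on~$sL$. Since $xK + uL \subseteq (x + u)L$, the probability is
\[
  \int_0^\infty \frac{(x + u)^m e^{-x - u}}{m!} \cdot \frac{\vol(xK + uL)}{(x + u)^m \vol(L)} \, du
  = e^{-x} \sum_{k = 0}^m W_k(K, L) \frac{x^k}{k!} \int_0^\infty \frac{u^{m - k} e^{-u}}{(m - k)!} \, du.
\]
Each integral on the right equals~$1$. \qedhere
\end{enumerate}
\end{proof}

\section{Random convex programs}
\label{sec:programs}

In this section, $C$ is a closed convex subset of~$\RR_+^n$ that contains~$0$. Given $y \in \RR_+^n$, consider the problem
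\[
  \textrm{maximize } |z| \qquad \textrm{subject to } z \in C \textrm{ and } z \le y.
\]
To break ties, write $z \prec z'$ if $(|z|, z_1, \dots, z_n)$ is lexicographically smaller than $(|z'|, z'_1, \dots, z'_n)$. This total order is preserved by translation and by positive scaling. The feasible set is nonempty and compact, so it has a $\prec$-largest point~$z^*(y)$. Define
\[
  \Phi(y) = |z^*(y)| \qquad \textrm{and} \qquad R(y) = \{ i : z^*_i(y) = y_i \}.
\]
We call the indices in $R(y)$ \emph{tight}. The functions $\Phi, z_1^*, \dots, z_n^*$ are Borel measurable, since by compactness each is an upper semicontinuous function of $y$ and the preceding ones.

Let $E = (E_1, \dots, E_n)$ have independent standard exponential coordinates, and let $N(C)$ be the number of indices in~$R(E)$.

\begin{theorem} \label{thm:main}
Let $C$ be a closed convex subset of\/ $\RR_+^n$ that contains~$0$.
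\begin{enumerate}[(a)]
\item
If $C$ is a cone other than~$\{0\}$, then for every integer $k \ge 0$,
\[
  \Pr\bigl(N(C) > k\bigr) = W_k(C \cap \Delta, \Delta).
\]
\item
Whether or not $C$ is a cone, $N(C)$ has log-concave tails.
\end{enumerate}
\end{theorem}

We will prove part~(a) by computing the distribution of the optimal value~$\Phi(E)$ in two ways. The first is probabilistic.

\begin{lemma} \label{lemma:gamma}
If $C$ is a cone other than~$\{0\}$, then $N(C) \ge 1$. Given $N(C) = j$, the value $\Phi(E)$ has the gamma distribution of shape~$j$.
\end{lemma}

\begin{proof}
Fix a set~$R$ of $j$ indices, and write $y_R$ for the restriction of~$y$ to~$R$. We claim that if $R(y) = R$, then $z^*(y)$ is the $\prec$-largest point of $\{z \in C : z_R \le y_R\}$. Suppose that $z$ were a larger point of this set. The constraints outside~$R$ are slack at~$z^*(y)$, so $(1 - \varepsilon) z^*(y) + \varepsilon z$ would be feasible for small $\varepsilon > 0$. It would also be larger than~$z^*(y)$, which is impossible. This proves the claim. A nonzero cone in $\RR_+^n$ has no largest point, so $R(y)$ is never empty.

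Now let $j \ge 1$ and $D = \{ y_R : R(y) = R \}$. For $w \in D$, let $\zeta(w)$ be the $\prec$-largest point of $\{z \in C : z_R \le w\}$. By the claim, this point exists and $\zeta(w)_R = w$. Moreover,
\[
  \{ y : y_R = w \textrm{ and } R(y) = R \}
  = \{ y : y_R = w \textrm{ and } y_i > \zeta_i(w) \textrm{ for all } i \notin R \},
\]
and $z^*(y) = \zeta(w)$ on this set. Indeed, the claim shows that the left side is contained in the right. For $y$ in the right side, $\zeta(w)$ is feasible and is the largest point of a set containing all feasible points, so it equals~$z^*(y)$.

Integrating the density $e^{-|y|}$ over the coordinates outside~$R$ gives, for every Borel set~$B$,
\begin{equation} \label{eq:integral}
  \Pr\bigl(R(E) = R \textrm{ and } \Phi(E) \in B\bigr)
  = \int_{\{w \in D \,:\, |\zeta(w)| \in B\}} e^{-|\zeta(w)|} \, dw.
\end{equation}
Because $C$ is a cone, $sD = D$ and $\zeta(sw) = s\zeta(w)$ for all $s > 0$. Hence $\{w \in D : |\zeta(w)| \le x\}$ has Lebesgue measure $c x^j$ for some constant~$c$, which is finite because $|\zeta(w)| \ge |w|$. Thus \eqref{eq:integral} equals $cj \int_B x^{j - 1} e^{-x} \, dx$. Summing over all $R$ of size~$j$ finishes the proof.
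\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $C$ be a nonzero cone, and put $K = C \cap \Delta$. For $x > 0$ and $u \ge 0$, we have
\begin{equation} \label{eq:minkowski}
  \{ y \in \RR_+^n : |y| = x + u \textrm{ and } \Phi(y) \ge x \} = xK + u\Delta.
\end{equation}
To see this, let $y$ belong to the left side. The point $z = x z^*(y) / \Phi(y)$ lies in~$xK$ and satisfies $z \le y$, so $y - z \in u\Delta$. Conversely, if $y \in z + u\Delta$ with $z \in xK$, then $z$ is feasible, so $\Phi(y) \ge x$.

Since $\Phi(y) \le |y|$, the event $\Phi(E) \ge x$ is the event that $E \in xK + u\Delta$ for some $u \ge 0$. By Lemma~\ref{lemma:gamma} and both parts of Lemma~\ref{lemma:expansions},
\[
  \sum_{k \ge 0} \Pr\bigl(N(C) > k\bigr) \frac{x^k}{k!}
  = e^x \Pr\bigl(\Phi(E) \ge x\bigr)
  = \sum_{k \ge 0} W_k(K, \Delta) \frac{x^k}{k!} \, .
\]
Comparing coefficients proves~(a). Theorem~\ref{thm:AF} now gives~\eqref{eq:main} for $k \ge 1$, and the cases $k \le 0$ are trivial. So (b) holds for nonzero cones.

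Now let $C$ be arbitrary. We turn it into a cone by adding $M$ coordinates. For $t \in \RR_+^M$, let $\bar t = |t| / M$, and define
\[
  C_M = \{ (t, z) \in \RR_+^M \times \RR_+^n : z \in sC \textrm{ for every } s > \bar t \, \}.
\]
The sets $sC$ are closed, increase with~$s$, and satisfy $sC + s'C = (s + s')C$. Hence $C_M$ is a nonzero closed convex cone. When $\bar t > 0$, its defining condition says that $z \in \bar t C$.

Consider upper bounds $(t, y)$ with $\bar t > 0$. Raising the first $M$ coordinates of a feasible point to~$t$ keeps it feasible. So the optimum is $(t, \bar t z^*(y / \bar t))$, where $z^*$ refers to~$C$. Therefore $N(C_M) - M$ is distributed as the size of $R(E / S_M)$, where $S_M$ is independent of~$E$ and is the average of $M$ independent standard exponentials. As $M \to \infty$, we have $S_M \to 1$ in probability. By Scheff\'e's lemma, the law of $E/s$ converges in total variation to that of~$E$ as $s \to 1$. Hence $N(C_M) - M$ converges in distribution to~$N(C)$, which therefore has log-concave tails.
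\end{proof}

The next theorem shows that nothing more can be said about $N(C)$ for a general cone. It is a probabilistic form of Shephard's construction of simplices with prescribed mixed volumes~\cite{Shephard}.

\begin{theorem} \label{thm:converse}
If $Y$ is a bounded positive integer random variable with log-concave tails, then $Y$ is distributed as $N(C)$ for some polyhedral cone~$C$.
\end{theorem}

\begin{proof}
Let $n$ be the largest value of~$Y$. For $1 \le k < n$, define $c_k$ by $1 + c_k = \Pr(Y > k - 1) / \Pr(Y > k)$. Then $0 \le c_1 \le \dots \le c_{n - 1}$. Let
\[
  C = \{ z \in \RR_+^n : c_1 z_1 + \dots + c_{n - 1} z_{n - 1} \le z_n \}.
\]
This is a fractional knapsack problem. The optimum takes $z_n = E_n$ and then makes $z_1, z_2, \dots$ as large as possible, in that order. Thus for $0 \le k < n$,
\[
  \Pr\bigl(N(C) > k\bigr) = \Pr(c_1 E_1 + \dots + c_k E_k \le E_n) = \prod_{i = 1}^k \frac{1}{1 + c_i} = \Pr(Y > k). \qedhere
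\]
\end{proof}

\section{Trees and posets}
\label{sec:trees}

Let $P$ be a nonempty finite poset. At each step, choose one of the remaining elements uniformly at random, and remove it together with everything above it. Let $X(P)$ be the number of steps needed to remove all of~$P$. A tree with target~$r$ becomes a poset when we write $u \le v$ for $u$ on the path from~$r$ to~$v$. For this poset, $X(P)$ is the stopping time of the search.

More generally, give each element~$v$ a \emph{weight} $\lambda_v > 0$ and an integer \emph{strength} $m_v \ge 1$. Each step chooses a remaining element with probability proportional to its weight. When $v$ is chosen for the $m_v$th time, it is removed together with everything above it. On a rooted tree, equal weights and equal strengths give the $k$-cut model of Cai, Devroye, Holmgren, and Skerman~\cite{CDHS}. Except in the next theorem, all weights and strengths will be~$1$.

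\subsection{Log-concavity}

\begin{theorem} \label{thm:posets}
For every nonempty finite poset~$P$, with any weights and strengths, the number of steps has log-concave tails. If all weights and strengths are~$1$, then for every integer $k \ge 0$,
\[
  \Pr\bigl(X(P) > k\bigr) = W_k(K_P, \Delta),
  \qquad \textrm{where } K_P = \{ z \in \Delta : z_u \ge z_v \textrm{ whenever } u \le v \}.
\]
\end{theorem}

\begin{proof}
As in \cite{CDHS, Janson}, we run the process in continuous time. Let the variables $E_{v, j}$, for $v \in P$ and $1 \le j \le m_v$, be independent standard exponentials. The clock at~$v$ rings for the $j$th time at
\[
  G_{v, j} = (E_{v, 1} + \dots + E_{v, j}) / \lambda_v .
\]
Rings at elements that have already been removed are ignored. By memorylessness, the other rings form a copy of our process. The element~$v$ is removed at time $\sigma_v = \min_{u \le v} G_{u, m_u}$. So the number of steps is the number of pairs $(v, j)$ with $G_{v, j} \le \sigma_v$.

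For a nonnegative vector $z = (z_{v, j})$, put $s_v(z) = \sum_j z_{v, j} / \lambda_v$. Let $C$ be the cone of all such~$z$ with $s_u(z) \ge s_v(z)$ whenever $u \le v$. List the coordinates belonging to each~$v$ in order of increasing~$j$.

If $z \in C$ and $z \le E$, then $s_v(z) \le s_u(z) \le G_{u, m_u}$ for all $u \le v$, so $s_v(z) \le \sigma_v$. Equality can hold for all $v$ at once, since $\sigma$ is order-reversing and $\sigma_v \le G_{v, m_v}$. Hence the maximizers of~$|z|$ are the vectors $0 \le z \le E$ with $s_v(z) = \sigma_v$ for every~$v$. The lexicographically largest one fills $z_{v, 1}, z_{v, 2}, \dots$ in turn. So, almost surely, $(v, j)$ is tight exactly when $G_{v, j} \le \sigma_v$. Thus the number of steps is~$N(C)$, and Theorem~\ref{thm:main} applies.
\end{proof}

The theorem has a purely enumerative form. In an ordering of the elements of~$P$, call $v$ a \emph{record} if it comes before every element below it. When the elements are ordered by their clocks, the steps are exactly the records.

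\begin{corollary}
Let $A_k$ be the number of orderings of a finite poset that have at least $k$ records. Then $A_k^2 \ge A_{k - 1} A_{k + 1}$ for every~$k$.
\end{corollary}

If $P$ has $n$ elements, then $A_n$ is its number of linear extensions. The case $k = n - 1$ of the formula in Theorem~\ref{thm:posets} is therefore equivalent to Stanley's formula for the volume of the order polytope~\cite{Stanley86}.

\subsection{Every log-concave shape occurs}

Call a function $F$ on $[0, \infty)$ a \emph{limit shape} if there are trees with fixed targets and stopping times~$X_i$, and real numbers $b_i$ and $a_i \to \infty$, such that
\[
  \Pr(X_i > b_i + a_i x \mid X_i > b_i) \to F(x) \qquad \textrm{for every } x \ge 0.
\]

\begin{theorem} \label{thm:shapes}
Let $F \colon [0, \infty) \to (0, 1]$ be continuous, with $F(0) = 1$. Then $F$ is a limit shape if and only if\/ $\log F$ is concave.
\end{theorem}

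The construction attaches heavy branches to a path. They make a long search very unlikely unless each vertex of the path survives past a deadline of our choice.

\begin{lemma} \label{lemma:deadlines}
If $t_1 \ge \dots \ge t_m > 0$, then $\prod_{j = 1}^m \min\bigl(1, e^{t_j} (1 - x)_+\bigr)$ is a limit shape. Here $s_+ = \max(s, 0)$.
\end{lemma}

\begin{proof}
Take integers $h \ge 2$ and $M \ge 1$, and put $c_j = \lceil e^{h t_j} \rceil$. Start with a path $v_1, \dots, v_m$, with target~$v_1$, and attach $M^2$ leaves to~$v_m$. To each~$v_j$ attach $h c_j M$ \emph{brooms}. A broom is a path on $h - 1$ vertices, joined to~$v_j$ at one end and to $M$ new leaves at the other.

Use the clocks from the proof of Theorem~\ref{thm:posets}. Let $E_j$ be the clock at~$v_j$, let $\sigma_j = \min(E_1, \dots, E_j)$, and condition on $E_1, \dots, E_m$. Each leaf attached to~$v_m$ is a record with probability $1 - e^{-\sigma_m}$, independently of the others. Each leaf of a broom at~$v_j$ is a record with probability $(1 - e^{-h \sigma_j}) / h$. Different brooms are independent, and each has $M$ leaves. For fixed~$h$, the number of records among the leaves therefore has conditional variance~$O(M^3)$, and there are only $O(M)$ other vertices. Put $a = M^2$ and $b = M^2 \sum_j c_j$. By Chebyshev's inequality, as $M \to \infty$,
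\[
  \frac{X - b}{a} \to Z_h = 1 - e^{-\sigma_m} - \sum_{j = 1}^m c_j e^{-h \sigma_j} \qquad \textrm{in probability.}
\]

As $h \to \infty$, the term $c_j e^{-h \sigma_j}$ tends to~$0$ if $\sigma_j > t_j$ and to~$\infty$ if $\sigma_j < t_j$. Because the $t_j$ are nonincreasing, we have $\sigma_j > t_j$ for all~$j$ exactly when $E_j > t_j$ for all~$j$. So $Z_h$ converges almost surely to a variable~$Z$ that equals $1 - e^{-\sigma_m}$ on this event and $-\infty$ elsewhere. It has no finite atoms, and for $x \ge 0$,
\[
  \Pr(Z > x) = \prod_{j = 1}^m \min\bigl(e^{-t_j}, (1 - x)_+\bigr).
\]
If $M$ grows fast enough with~$h$, then $\Pr(X > b + ax) \to \Pr(Z > x)$ for every $x \ge 0$. Dividing by the case $x = 0$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shapes}]
Suppose that $F$ is a limit shape. Let $g_i$ be the linear interpolation of the function $k \mapsto -\log \Pr(X_i > k)$ on the integers, with the value $+\infty$ allowed. By Theorem~\ref{thm:posets}, $g_i$ is convex. For real~$t$,
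\[
  -\log \Pr(X_i > t) \le g_i(t) \le -\log \Pr(X_i > t + 1).
\]
Since $a_i \to \infty$ and $F$ is continuous, $g_i(b_i + a_i x) + \log \Pr(X_i > b_i)$ converges to $-\log F(x)$. So $-\log F$ is convex.

For the converse, we use two closure properties. First, if $F(x)$ is a limit shape, then so is $F(x / L)$ for $L > 0$. Second, a continuous pointwise limit of limit shapes is a limit shape: a diagonal choice of trees gives convergence at every rational~$x$, and monotonicity gives it everywhere.

Fix positive reals $s_1, \dots, s_q$ and positive rationals $\alpha_1, \dots, \alpha_q$. Let $L$ be a large integer such that every $\alpha_l L$ is an integer. Apply Lemma~\ref{lemma:deadlines} with $\alpha_l L$ of the deadlines equal to $-\log(1 - s_l / L)$, for each~$l$, and replace $x$ by~$x/L$. We obtain the limit shape
\[
  \prod_{l = 1}^q \min\Bigl(1, \frac{(1 - x/L)_+}{1 - s_l / L}\Bigr)^{\alpha_l L}.
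\]
As $L \to \infty$, it converges to $\exp\bigl(-\sum_l \alpha_l (x - s_l)_+\bigr)$, which is therefore a limit shape. Every nonnegative convex function on $[0, \infty)$ that vanishes at~$0$ is a pointwise limit of sums $\sum_l \alpha_l (x - s_l)_+$. Applying this to $-\log F$ completes the proof.
\end{proof}

In particular, the tails in~\eqref{eq:main} cannot be replaced by the probabilities $\Pr(X = k)$.

\begin{corollary} \label{cor:modes}
For every~$q$, there is a tree with a fixed target whose stopping time has at least $q$ modes.
\end{corollary}

\begin{proof}
Let $\rho_{2i - 1} = \rho_{2i} = 2^{i - q - 2}$ for $1 \le i \le q$, and let $\rho_j = 1/4$ for $j > 2q$. Put $F(j) = (1 - \rho_1) \cdots (1 - \rho_j)$, and interpolate $\log F$ linearly. Since $\rho_j$ is nondecreasing, $F$ is a limit shape. The differences $\pi_j = F(j - 1) - F(j)$ satisfy $\pi_{j + 1} / \pi_j = (1 - \rho_j) \rho_{j + 1} / \rho_j$, so
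\[
  \pi_1 > \pi_2 < \pi_3 > \dots < \pi_{2q - 1}.
\]
Each interval $(b_i + a_i (j - 1), b_i + a_i j]$ contains $a_i + O(1)$ integers. For large~$i$, the averages of $\Pr(X_i = k)$ over these intervals therefore alternate in the same way. Take $k_j$ to be a most likely value in the $j$th interval when $j$ is odd, and a least likely value when $j$ is even.
\end{proof}

\begin{remark}
The search makes sense on any connected graph, if we keep the component of the target after each guess. A single cycle can destroy~\eqref{eq:main}. Join the target to a vertex~$w$ by two paths, with $1$ and $b$ interior vertices, and attach $M$ leaves to~$w$. The clocks show that, for $0 \le x < 1$,
\[
  \lim_{M \to \infty} \Pr(X > Mx) = F_b(x) = (1 - x)^3 \bigl(1 + x (1 - x)^{b - 1}\bigr).
\]
As $b \to \infty$, the function $b \log F_b(s / b)$ converges to $-3s + s e^{-s}$, which is not concave. So \eqref{eq:main} fails for suitable $b$ and~$M$.
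\end{remark}

\subsection{A random target}

Boppana and Lewis posed their question on unimodality for a uniformly random target. The answer is again negative, for a simpler reason.

\begin{theorem}
For every~$q$, there is a tree for which the stopping time with a uniformly random target has at least $q$ modes.
\end{theorem}

\begin{proof}
Divide a path on $qM$ vertices into $q$ blocks of $M$ consecutive vertices. Attach $j - 1$ leaves to each vertex of block~$j$, and count them as part of that block. The target lies in block~$j$ with probability $j / (1 + \dots + q)$. We let $M \to \infty$; implied constants depend only on~$q$.

With probability $1 - o(1)$, the target is at distance more than $M / \log M$ from both ends of its block. Fix such a target in block~$j$, and let $d(v)$ be the number of vertices on the path from it to~$v$. Each value of~$d$ is taken at most $2q$ times, and each value between $4$ and $M / \log M$ is taken exactly $2j$ times. The vertex~$v$ is a record with probability $1 / d(v)$, so
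\[
  \EE X = 2j \log M + O(\log \log M).
\]

Let $u \ne v$. If they are comparable, then the events that they are records are independent. Otherwise, let $a = d(u)$ and $b = d(v)$, and let $c$ be the number of vertices in the union of their paths to the target. If both are records, then one of them rings first in this union. So both are records with probability $\frac{1}{c} \bigl(\frac{1}{a} + \frac{1}{b}\bigr)$, and the covariance is
\[
  \frac{a + b - c}{abc} \le \frac{1}{\max(a, b)^2} \, .
\]
There are $O(i)$ pairs with $\max(a, b) = i$, so $X$ has variance $O(\log M)$.

It follows that, for a uniformly random target, $X / \log M$ converges in distribution to a variable whose atoms $2, 4, \dots, 2q$ carry all of its mass. The probability that $X / \log M$ lies in $(l - \frac12, l + \frac12]$ has a positive limit for $l = 2, 4, \dots, 2q$ and tends to~$0$ for odd~$l$. We conclude as in Corollary~\ref{cor:modes}.
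\end{proof}

\section{Two random players}
\label{sec:parity}

When two random players alternate, the first player finds the target exactly when the stopping time is odd. In a poset with least element~$r$, an \emph{atom} is a minimal element of $P \smallsetminus \{r\}$.

\begin{theorem} \label{thm:parity}
If $P$ is a finite poset with a least element~$r$, then $X(P)$ is odd with probability at least~$1/2$. Equality holds if and only if the number of atoms is odd and every element other than $r$ and the atoms lies above all the atoms.
\end{theorem}

\begin{proof}
Let $\delta(P) = \Pr(X(P) \textrm{ is odd}) - \Pr(X(P) \textrm{ is even})$. We use induction on the size~$n$ of~$P$. If $n = 1$, then $\delta(P) = 1$ and there are no atoms.

Let $n \ge 2$, and condition on the first two clocks to ring being $u$ and then~$v$. What remains after these rings is
\[
  P_{uv} = \{ w \in P : w \not\ge u \textrm{ and } w \not\ge v \},
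\]
and its elements are still in uniformly random order. The two rings account for one step if $u < v$ and for two steps otherwise. So when $u$ and $v$ are comparable, the contributions of $(u, v)$ and $(v, u)$ to~$\delta(P)$ cancel. When they are incomparable, $P_{uv}$ still has least element~$r$. Thus
\[
  \delta(P) = \frac{1}{n(n - 1)} \sum_{(u, v)} \delta(P_{uv}),
\]
where the sum is over ordered incomparable pairs. By induction, $\delta(P) \ge 0$.

For such a pair, the atoms of~$P_{uv}$ are the atoms of~$P$ other than $u$ and~$v$. Suppose that the condition in the theorem fails. If the number of atoms is even, take $u$ and $v$ to be atoms. If it is odd, take an atom~$u$ and a non-atom $v \ne r$ that is not above~$u$. In both cases $P_{uv}$ has an even number of atoms, so $\delta(P_{uv}) > 0$ and hence $\delta(P) > 0$.

If the condition holds, then every incomparable pair consists of two atoms or two non-atoms. So every $P_{uv}$ in the sum satisfies the condition too, and $\delta(P) = 0$.
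\end{proof}

Part~(a) of the next corollary contains the fixed-target conjecture of~\cite{BL}. Part~(b) was conjectured in~\cite{DT} and proved there for boards with two rows.

\begin{corollary}
Suppose that both players move uniformly at random.
\begin{enumerate}[(a)]
\item
In the tree search game with a fixed target, the first player wins with probability at least~$1/2$. The game is fair exactly when the target is a leaf, or the tree is a star with an odd number of leaves and the target at its center.
\item
In Chomp on a Young diagram with at least two rows and two columns, the first player wins with probability less than~$1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In a tree, the atoms are the neighbors of the target, and no vertex lies above two of them. This gives~(a). Chomp is our process on the cells of the diagram, where the player who takes the least cell loses. The diagrams in~(b) have exactly two atoms.
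\end{proof}

\section{Other random processes}
\label{sec:other}

In this section, we apply Theorem~\ref{thm:main} to three models that involve no search.

\subsection{Shortest paths and minimal points}

\begin{theorem}
Each of the following has log-concave tails.
\begin{enumerate}[(a)]
\item
The number of edges that lie on some shortest path, in a finite connected graph whose edge lengths are independent exponentials of arbitrary rates.
\item
The number of coordinatewise minimal points of a homogeneous Poisson process in $[0, 1]^d$.
\end{enumerate}
\end{theorem}

\begin{proof} \
\begin{enumerate}[(a)]
\item
Let edge~$e$ have length $E_e / \lambda_e$, and let $d_e$ be the resulting distance between its ends. Let $C$ be the cone of all $z \ge 0$ such that, with lengths $z_e / \lambda_e$, no edge is longer than a path joining its ends. Every feasible~$z$ has $z_e \le \lambda_e d_e$, and the vector $(\lambda_e d_e)$ is feasible. So it is the optimum, and $e$ is tight exactly when it is a shortest path between its ends.

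\item
Extend the process to $[0, 1]^{d - 1} \times [0, \infty)$. Divide $[0, 1]^{d - 1}$ into $M^{d - 1}$ equal cubes, ordered coordinatewise. The lowest point above cube~$v$ has height $E_v / \lambda$, where the $E_v$ are independent standard exponentials and $\lambda$ is a constant. Let $C$ be the set of order-reversing vectors with entries in $[0, \lambda]$. Then $z_v^*(E) = \min(\lambda, \min_{u \le v} E_u)$. So $v$ is tight exactly when its lowest point has height at most~$1$ and no cube $u \le v$ has a lower point.

Almost surely, for large~$M$ the grid separates the points in $[0, 1]^d$ in each of the first $d - 1$ coordinates. Then $N(C)$ is the number of minimal points. Now let $M \to \infty$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Poisson hyperplanes}

Let $d \ge 2$, and let $\varphi$ be a finite even measure on the unit sphere of~$\RR^d$ that is not concentrated on a great subsphere. Take a Poisson process of pairs $(u, t)$, with $t > 0$ and intensity $\varphi(du) \, dt$. The hyperplanes $\langle \xi, u \rangle = t$ cut $\RR^d$ into bounded cells, which form a \emph{stationary Poisson hyperplane tessellation}. The \emph{zero cell}~$Z_0$ is the cell containing the origin.

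We use three facts from~\cite[Sections 4.4, 10.3, and 10.4]{SW}. Up to translation, the law of the \emph{typical cell} is the law of~$Z_0$ reweighted in proportion to $1 / \vol(Z_0)$. The normalizing constant is
\begin{equation} \label{eq:intensity}
  \EE\bigl[1 / \vol(Z_0)\bigr] = c_d \int |\det(u_1, \dots, u_d)| \, \varphi(du_1) \cdots \varphi(du_d),
\end{equation}
where $c_d$ depends only on~$d$. The typical cell has $2d$ facets on average.

Bonnet, Calka, and Reitzner~\cite{BCR} bound the probability that the typical cell has $k$ facets, with constants depending on $d$ and~$\varphi$, and show that it is eventually nonincreasing. The next theorem applies to every~$k$, and its bound is uniform in~$\varphi$.

\begin{theorem}
The numbers of facets of the zero cell and of the typical cell both have log-concave tails. In particular, for every integer $k \ge 1$, the typical cell has more than $d + k$ facets with probability at most $e^{1 - k/d}$.
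\end{theorem}

\begin{proof}
First suppose that $\varphi$ consists of masses $\lambda_1, \dots, \lambda_n$ at $u_1, \dots, u_n$. Define the injective linear map $\Lambda \xi = (\lambda_i \langle \xi, u_i \rangle)_i$, and let $Z(y) = \{ \xi : \Lambda \xi \le y \}$. Only the nearest hyperplane in each direction matters, so $Z_0$ is distributed as~$Z(E)$.

Write $h_Q(u) = \max_{\xi \in Q} \langle \xi, u \rangle$. Let $C$ be the set of vectors $(\lambda_i h_Q(u_i))_i$, where $Q$ ranges over compact convex sets containing the origin. Minkowski addition shows that $C$ is a convex cone, and the Blaschke selection theorem shows that it is closed. The vector of~$Q$ is at most~$y$ exactly when $Q \subseteq Z(y)$, so $z^*(y)$ is the vector of~$Z(y)$. Thus $i$ is tight exactly when the $i$th hyperplane touches~$Z(y)$. Given the other coordinates, at most one value of~$E_i$ makes it touch while being redundant. Hence $N(C)$ is almost surely the number of facets of~$Z_0$, and Theorem~\ref{thm:main} applies.

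For the typical cell, reweight the law of~$E$ in proportion to $1 / \vol(Z(E))$. Since $Z(y) = Z(z^*(y))$, the weight is a function of~$z^*(y)$, homogeneous of degree~$-d$. Insert it into~\eqref{eq:integral}. The measure $c x^j$ in that proof becomes $c' x^{j - d}$, where $c'$ is finite by~\eqref{eq:intensity}, and $j > d$ because the cell is bounded. So, given that there are $j$ facets, $\Phi(E)$ now has the gamma distribution of shape $j - d$.

Let $\pi$ be the orthogonal projection of~$\RR^n$ whose kernel is the image of~$\Lambda$. Since $\varphi$ is even, $|\Lambda \xi| = 0$ for all~$\xi$, and so $|\pi y| = |y|$. The points of~$\RR_+^n$ with the same projection as~$y$ are the points $y - \Lambda \xi$ with $\xi \in Z(y)$. This fiber has volume proportional to $\vol(Z(y))$. Also $Z(y - \Lambda \xi) = Z(y) - \xi$, so both the weight and $\Phi$ are constant on the fiber. Hence the weight cancels the volume of the fiber, and $\pi E$ has density proportional to $e^{-|y|}$ on the cone over~$\pi \Delta$. By~\eqref{eq:minkowski}, we have $\Phi(E) \ge x$ exactly when $\pi E \in x \, \pi(C \cap \Delta) + u \, \pi \Delta$ for some $u \ge 0$. Lemma~\ref{lemma:expansions} now gives, for $k \ge 0$,
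\[
  \Pr(\textrm{the typical cell has more than } d + k \textrm{ facets}) = W_k\bigl(\pi(C \cap \Delta), \pi \Delta\bigr).
\]
This is log-concave by Theorem~\ref{thm:AF}.

For general~$\varphi$, choose odd Borel maps~$f_j$ of the sphere to itself that have finite image and converge uniformly to the identity. Replace each pair $(u, t)$ by $(f_j(u), t)$. For large~$j$, this gives a tessellation of the kind just treated; call its zero cell~$Z_0^j$.

Almost surely, there is an integer~$\rho$ such that the finitely many half-spaces $\langle \xi, u \rangle \le t$ with $t \le \rho$ have their intersection inside the open ball of radius~$\rho$, even after any one of them is deleted. Almost surely, none of their hyperplanes is a supporting hyperplane of the intersection of the others, since the distances~$t$ have a joint density given the directions. A bounded intersection of finitely many half-spaces with the origin in its interior varies continuously with the normals. So $Z_0^j$ has as many facets as~$Z_0$ for large~$j$, and $\vol(Z_0^j) \to \vol(Z_0)$. By~\eqref{eq:intensity} and Scheff\'e's lemma, $1 / \vol(Z_0^j) \to 1 / \vol(Z_0)$ in~$L^1$. Thus both facet numbers converge in distribution, and both limits have log-concave tails.

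The last statement is Lemma~\ref{lemma:tail} applied to the number of facets minus~$d$.
\end{proof}

\section{Other questions}
\label{sec:questions}

We close with three problems that our method leaves open.

\subsection{A combinatorial proof}

The inequality $A_k^2 \ge A_{k - 1} A_{k + 1}$ compares two sets of pairs of orderings. Is there a natural injection from the smaller set to the larger? For which posets and which~$k$ does equality hold?

\subsection{A sharper inequality}

For the star on $n$ vertices with the target at its center, $\Pr(X > k) = 1 - k/n$. Is this the extreme case? That is, is $\Pr(X > k) / (n - k)$ log-concave for $0 \le k < n$, for every tree on $n$ vertices and every fixed target?

\subsection{Individual probabilities}

The trees in Corollary~\ref{cor:modes} are large and have vertices of very high degree. What is the smallest tree whose stopping time, for some fixed target, is not unimodal? Is there a natural condition on~$C$ under which $\Pr(N(C) = k)$ is itself log-concave? The typical cell of an isotropic Poisson hyperplane tessellation would be a good test case.

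\end{document}
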